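# Learning under Temporal Distribution Shift Reduces to Scalar Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from independent observations whose distribution changes over time, where the goal is a small risk at the latest time. Existing guarantees are each tied to one way of smoothing the past, such as a rolling window or wavelet thresholding. We give a reduction that applies to *every* estimator of a scalar sequence and *every* model of the drift.

For binary losses, the reduction is an equivalence. An error bound can be attained uniformly over all classes of VC dimension $d$ if it can be attained for one scalar sequence with failure probability $n^{-O(d)}$, and only if it can be attained with failure probability $2^{-d}$.

For real-valued losses, we show that being able to denoise each hypothesis separately does not suffice for learning. We instead run the denoiser on the links of a chain and raise its confidence through hypercontractivity. This handles every bounded loss class, at a price given by its Rademacher complexity up to logarithms. The error of the denoiser grows by a factor $O(\log n/\log\log n)$, and we prove that no learner can improve the order of this factor.

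## 1 Introduction

For i.i.d. data, learning theory separates two concerns. One first estimates the mean of a single random variable, and then pays a complexity term to do so for a whole hypothesis class. When the distribution changes over time, the first step becomes a denoising problem whose solution depends on the structure of the drift. This paper asks whether the second step survives.

Concretely, we observe independent $Z_n,\dots,Z_1$ with $Z_t\sim P_t$, where $t=1$ is the latest time. We identify a hypothesis with its loss function $f:\mathcal Z\to[0,1]$ and write
$$Y^f=(f(Z_t))_{t\le n},\qquad \theta^f=E[Y^f],\qquad L(f)=\theta^f_1 .$$
A learner returns a member $\hat f$ of a class $\mathcal F$. Its excess risk is $L(\hat f)-\inf_{f\in\mathcal F}L(f)$.

Baby et al. (2025) proposed to estimate $L(f)$ by wavelet soft-thresholding of $Y^f$, and then to minimize the estimate over $f$. They left open how the wavelet system should be chosen. Many kinds of drift, such as seasonality with an unknown period, call for other estimators altogether. This leads to a general question: *can every point-wise guarantee for scalar denoising be turned into a guarantee for learning, and at what price?*

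Classical uniform convergence answers this for estimators built from a few weighted averages. A general denoiser has no such form. It may be discontinuous, and it may read different parts of the past for different hypotheses. The answer turns out to differ between binary and real-valued losses.

Our contributions are the following.

- **Binary losses.** We prove a VC theorem for arbitrary statistics of independent, non-identical data (Theorem 1). With its converses (Theorems 2 and 3), it reduces risk estimation and learning under any drift model to scalar problems.
- **General losses.** We convert any scalar denoiser into a learner for any bounded loss class (Theorem 6). The algorithm uses two samples per time-step. One sample suffices for kernel methods (Corollary 7).
- **Optimality.** We determine the order of the accuracy that must be lost in this conversion (Theorem 8).
- **A separation.** For real-valued losses, learning can fail even when the present risk of each hypothesis is exactly recoverable from its own loss sequence (Proposition 9).

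Sections 2 and 3 treat binary and general losses. Section 4 contains the lower bounds, and Section 5 gives two examples. Related work and preliminaries are in Appendices A and B, and the proofs follow them.

Throughout, $n\ge2$, $\alpha\in(0,1)$, and $C$ is a universal constant that may change between statements. We make the usual measurability assumptions.

## 2 Classification Under Temporal Distribution Shift

In this section the losses are $\{0,1\}$-valued and $1\le d\le n$. In the *scalar problem* we observe independent $y_t\sim\mathrm{Bernoulli}(\theta_t)$, with joint law $\mathbb P_\theta$, and estimate $\theta_1$. Let $\mathcal K=[1/n,1-1/n]^n$. A statistic may be randomized, in which case all hypotheses share one seed.

**Theorem 1.** *Let $\mathcal F$ have VC dimension at most $d$, and suppose $\theta^f\in\mathcal K$ for all $f$. Let $S$ be any real statistic on $\{0,1\}^n$. Let $(I_f)$ be closed intervals, possibly unbounded, such that*
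$$P\big(S(Y^f)\notin I_f\big)\le\alpha^2n^{-Cd}\quad\text{for each }f\in\mathcal F .$$
*Then with probability at least $1-\alpha$, we have $S(Y^f)\in I_f$ for all $f\in\mathcal F$.*

To state the converse, let $\rho:\mathcal K\to[0,\infty]$ be any function, viewed as a target error bound. A minimax bound over a drift model $\Theta$ is the case where $\rho$ is constant on $\Theta$ and infinite elsewhere. Adaptive bounds and oracle inequalities correspond to non-constant $\rho$.

- We call $\rho$ *scalar-attainable at level $\delta$* if some $S$ satisfies $\mathbb P_\theta(|S-\theta_1|>\rho(\theta))\le\delta$ for all $\theta\in\mathcal K$.
- We call $\rho$ *$d$-attainable* if every class of VC dimension at most $d$ has estimates $\hat L(f)$ with the following property. Whenever all $\theta^f$ lie in $\mathcal K$, with probability at least $3/4$ we have $|\hat L(f)-L(f)|\le\rho(\theta^f)$ for all $f$. These estimates may use the entire sample in any way.

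**Theorem 2.** *For every $\rho$,*
$$\text{scalar-attainable at level }n^{-Cd}\ \Longrightarrow\ d\text{-attainable}\ \Longrightarrow\ \text{scalar-attainable at level }2^{-d}.$$

Learning needs high confidence on one side only. For $\Theta\subseteq\mathcal K$, call $S$ an *$(\epsilon,\delta,p)$ upper bound* if
$$\mathbb P_\theta(S<\theta_1)\le\delta\quad\text{and}\quad\mathbb P_\theta(S>\theta_1+\epsilon)\le p\qquad\text{for all }\theta\in\Theta .$$
Call $\Theta$ *$(d,\epsilon)$-learnable* if every class of VC dimension at most $d$ has a learner with excess risk at most $\epsilon$, with probability at least $3/4$, whenever all $\theta^f$ lie in $\Theta$.

**Theorem 3.** *If $\Theta$ has an $(\epsilon,n^{-Cd},1/8)$ upper bound, then it is $(d,\epsilon+1/n)$-learnable. If $\Theta$ is $(d,\epsilon)$-learnable, then it has an $(\epsilon+1/n,\,n2^{-d},\,1/4)$ upper bound.*

**Comparison with prior work.** These theorems show that the denoise-then-minimize scheme of Baby et al. (2025) is universal for classification, once wavelet thresholding is replaced by the right scalar estimator. Their analysis takes a union bound over representatives that depend on the sample. For thresholding, that step can be justified by the linearity of the wavelet coefficients.

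For a general statistic the step can fail. Let every $P_t$ be uniform on $[0,1]$, let $\mathcal F$ consist of the indicators of single points, and let $S(y)=y_1$. Each fixed $f$ has $S(Y^f)=L(f)$ almost surely, but the indicator of $Z_1$ does not. The condition $\theta^f\in\mathcal K$ excludes this example. Corollary 5 removes the condition by smoothing the statistic.

## 3 Learning with General Losses Under Temporal Distribution Shift

Fix $\sigma\ge3$ and $\delta\le2^{-16}$. For $\theta\in[-1,1]^n$, let $Q_\theta$ be the law of independent $y_t\in\{-\sigma,\sigma\}$ with means $\theta_t$. A *denoiser* is any real statistic $T(y)$, possibly randomized. Its *radius* $r(\theta)$ is the smallest number such that
$$Q_\theta\big(|T-\theta_1|>r(\theta)\big)\le\delta .$$
We assume nothing about $T$. Any point-wise bound proved for independent $\sigma$-sub-gaussian noise is a bound on $r$.

The noise level and the confidence enter our results only through the *budget*
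$$B=\sigma^2\log(1/\delta).$$
Thus one may supply a denoiser that is very reliable at constant noise, or one that is moderately reliable at high noise.

An *$\eta$-cover* on a set of points is a subset of $\mathcal F$ that approximates every $f\in\mathcal F$ within $\eta$, uniformly on those points. We say that $\mathcal F$ has *complexity at most $\Gamma$*, where $\Gamma\ge1$, if for all $\eta\in(0,1]$ it has an $\eta$-cover of size at most $e^{\Gamma/\eta^2}$ on any $2n$ points. The following values are derived in Appendix B.

| Class | Valid choice of $\Gamma$ |
|---|---|
| Binary losses of VC dimension $d$ | $d\log(2n+1)$ |
| Kernel class | $\log(4n+1)$ |
| Any class with worst-case Rademacher complexity $\mathfrak R_n$ | $C(1+n\mathfrak R_n^2)\log^2n$ |

A *kernel class* consists of the losses $\ell(\langle u,x\rangle,y)\in[0,1]$. Here $u$ ranges over the unit ball of a separable Hilbert space, $\|x\|\le1$, and $\ell$ is 1-Lipschitz in its first argument. Rescaled hinge and logistic losses are examples.

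### 3.1 Algorithm

For $x\in[-1,1]^n$, let $M(x)$ be the smallest median of $T(y)$ when $y\sim Q_x$. In other words, we round the input at random, denoise it, and take the median over the rounding.

Put $G=\Gamma+\log(4/\alpha)$ and $\Lambda=B/G$. Let $b$ be the largest power of two with $900b^2\le\Lambda$. Let $\eta_j=b^{-j}$, and let $J$ be the least integer with $\eta_J\le n^{-1/2}$.

> **Algorithm 1: Chained Denoising**
>
> **Input:** a denoiser $T$, data $Z_1,\dots,Z_n$, and an independent pilot sample $Z'_t\sim P_t$.
>
> 1. Let $\mathcal F_0=\{f_0\}$ for any $f_0\in\mathcal F$. Set $\hat\Delta_0(f_0)=0$.
> 2. For $j=1,\dots,J$, let $\mathcal F_j$ be a smallest $\eta_j$-cover on the pilot sample. For each $g\in\mathcal F_j$:
>    - choose a parent $g'\in\mathcal F_{j-1}$ within $\eta_{j-1}$ of $g$ on the pilot sample;
>    - let $X$ be $Y^g-Y^{g'}$ with its entries clipped to $[-2\eta_{j-1},2\eta_{j-1}]$;
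>    - set $\hat\Delta_j(g)=\hat\Delta_{j-1}(g')+M(X)$.
> 3. Return a minimizer $\hat f$ of $\hat\Delta_J$ over $\mathcal F_J$.

### 3.2 Analysis

We call $g-g'$ a *link*. The finest levels can contain exponentially many links, far more than $1/\delta$. The next lemma shows that $M$ becomes much more reliable than $T$ when its input is small.

**Lemma 4.** *Let $\theta,\mu\in[-1,1]^n$ satisfy $\|\mu-\theta\|_2^2\le B/3$.*

*(a) $Q_\mu(|T-\theta_1|>r(\theta))\le\delta^{1/4}$.*

*(b) If $X$ has mean $\mu$ and independent entries in $[-\eta,\eta]$, where $0<\eta\le1$, then*
$$P\big(|M(X)-\theta_1|>r(\theta)\big)\le\exp\Big(-\frac{B}{72\eta^2}\Big).$$

For binary losses, neither the chain nor the pilot sample is needed.

**Corollary 5.** *Let $\mathcal F$ be binary with VC dimension at most $d$, where $1\le d\le n$. Let $B\ge C(d\log n+\log(1/\alpha))$. For all $P_1,\dots,P_n$, with probability at least $1-\alpha$ we have $|M(Y^f)-L(f)|\le r(\theta^f)$ for all $f$.*

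Our main upper bound is the following.

**Theorem 6.** *Let $\mathcal F$ have complexity at most $\Gamma$, and let $\Lambda\ge20000\log n$. For every denoiser and all $P_1,\dots,P_n$, Algorithm 1 satisfies, with probability at least $1-\alpha$,*
$$L(\hat f)-\inf_{f\in\mathcal F}L(f)\ \le\ \Big(4+\frac{14\log n}{\log\Lambda}\Big)\sup_{f,g\in\mathcal F}r(\theta^f-\theta^g).$$

**Corollary 7.** *For a kernel class, the conclusion of Theorem 6 with $\Gamma=\log(4n+1)$ can be attained from one sample per time-step.*

For constant $\alpha$, kernel methods therefore need a budget of only $O(\log^2n)$, in any dimension. The bound involves only the *gaps* $\theta^f-\theta^g$, so drift that changes all risks by the same amount costs nothing. For stationary data, with $T$ the sample mean, Theorem 6 returns the classical rate $\mathfrak R_n+n^{-1/2}$ up to logarithms.

## 4 Optimality of the Reduction

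In classical chaining, shorter links have smaller errors. In Theorem 6, every level costs the full error of the denoiser. This loss is unavoidable, even for a learner that knows the drift model and has unlimited computation.

**Theorem 8.** *Let $n$ exceed a universal constant, let $\gamma\ge1$, and suppose $\gamma\log n\le B\le n^{1/10}$. There exist a class $\mathcal F$ of complexity at most $18\gamma$, a family of sequences $(P_1,\dots,P_n)$, a denoiser, and $\epsilon>0$ with the following properties.*

1. *For every sequence in the family, $r(\theta^f-\theta^g)\le\epsilon$ for all $f,g\in\mathcal F$.*
2. *For every learner that sees two samples per time-step, there is a sequence in the family on which, with probability at least $0.99$, its excess risk is at least*
$$\frac{\log n}{32\log(B/\gamma)}\,\epsilon .$$

Together with Theorem 6, this shows that for $C\Gamma\log n\le B\le n^{1/10}$ and $\Gamma\ge18$, the best possible factor at constant confidence is
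$$\Theta\Big(\frac{\log n}{\log(B/\Gamma)}\Big).$$
When $B/\Gamma$ is polylogarithmic, the factor is $\Theta(\log n/\log\log n)$.

The hypotheses in the construction are the leaves of a tree, and each internal node has one good child. The past losses of a node carry a hint that is strong enough to *verify* a proposed good child, but too weak to *find* it. A denoiser only has to verify the two paths that it is given. A learner has to find a path.

The same idea shows that gaps cannot be replaced by individual risk sequences.

**Proposition 9.** *Let $n$ exceed a universal constant, and let $\log n\le B\le n^{1/10}$. There exist a class of complexity at most $18$, a family of sequences, and a denoiser such that $r(\theta^f)=0$ for every $f$ and every sequence. Yet every learner with two samples per time-step has, on some sequence, excess risk $1/(20B)$ with probability at least $0.99$.*

Hence Corollary 5 has no analogue for real-valued losses with $\Gamma$ in place of $d\log n$, even if the budget is enlarged by a small power of $n$.

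## 5 Examples

Both examples follow by inserting a short scalar calculation into the reduction (Appendix F). The estimators involved are simple enough that they could also be analysed directly.

**Wavelet sparsity with surrogate losses.** Let $W$ be an orthonormal wavelet matrix whose first column corresponds to time 1, and let $\beta^f=W\theta^f$. With soft-thresholding as the denoiser, the excess risk is, with probability at least $1-\alpha$, at most
$$C\log n\ \sup_{f,g}\sum_i|W_{i,1}|\,\Big(|\beta_i^f-\beta_i^g|\wedge\sqrt{G\log n}\Big).$$
This carries the sparsity-aware bound of Baby et al. (2025) from VC classes to all bounded losses, up to logarithms.

**Non-convex drift models.** Let $\Theta\subseteq[0,1]^n$ contain a Euclidean 1-net of size $e^H$. Define
$$\omega(s)=\sup\{|\theta_1-\theta_1'|:\ \theta,\theta'\in\Theta,\ \|\theta-\theta'\|_2\le s\}.$$
Suppose that all risk sequences of a binary class of VC dimension $d\le n$ lie in $\Theta$. Then excess risk $2\omega(C\sqrt{H+d\log n})$ is attainable with probability $3/4$. The complexities of the drift and of the class add.

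For instance, suppose that each hypothesis has a periodic risk, with its own unknown period of at most $p\le\sqrt n$. The excess risk is then $O\big(\sqrt{p(p+d)\log n/n}\big)$.

## 6 Conclusion, Limitations and Future Work

We have shown that the drift and the hypothesis class can be handled separately. For binary losses, the scalar problem determines what is attainable, up to a factor of order $\log n$ in the exponent of the failure probability. For general losses, any denoiser of risk gaps yields a learner, and we have identified the order of the unavoidable loss in accuracy.

The results are statistical, and Algorithm 1 can take exponential time. We do not know whether the pilot sample is necessary for general classes. The denoiser must be valid for two-point noise, so a guarantee specific to Gaussian noise does not transfer automatically. The drift model in Theorem 8 is artificial, and particular models may allow a smaller factor. Dependent observations are left for future work.

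## Appendix A. Related Work

**Learning under drift.** Windowed and weighted risk minimization are analysed by Barve and Long (1997), Mohri and Muñoz Medina (2012), Hanneke and Yang (2019), and Brock and Nagler (2026a,b). Mazzetto and Upfal (2023) and Huang and Wang (2025) choose the window from the data. Han et al. (2024) select among finitely many models by estimating pairwise risk gaps with rolling windows. Ma et al. (2026) study computational limits for halfspaces. The idea of denoising each loss sequence comes from Baby et al. (2025). The guarantees in these works concern particular procedures, whereas ours cover all denoisers.

**Scalar denoising.** For convex models with Gaussian noise, affine estimators of a linear functional are nearly minimax (Donoho, 1994). Non-convex models, such as unknown linear recurrences, require nonlinear methods (Harchaoui et al., 2015; Ostrovskii, 2024). Such models, together with adaptive bounds, motivate our reduction.

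**Uniform bounds for nonlinear statistics.** Maurer and Pontil (2019) prove uniform concentration under conditions on the first and second differences of a statistic. Theorem 1 has no such condition. Its proof enlarges the ghost sample of Vapnik and Chervonenkis (1971); see also the supersample viewpoint of Steinke and Zakynthinou (2020).

**Chaining as an algorithm.** Chaining (Dudley, 1967) was made algorithmic in online regression by Gaillard and Gerchinovitz (2015). The closest construction to ours is due to Bartl and Mendelson (2025), who add up one-dimensional mean estimates along a chain for i.i.d. data. Their scalar estimator is available at all the required confidence levels, and its error scales with the length of the link. Our denoiser has neither property, and Lemma 4 takes their place. Taking a median over random perturbations appears in certified robustness (Chiang et al., 2020).

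## Appendix B. Preliminaries

We use the following published facts.

**VC bounds** (Devroye et al., 1996, Chapters 12–13). A binary class of VC dimension $d$ has at most $(m+1)^d$ patterns on $m$ points. For $m$ i.i.d. points, the probability that some empirical mean errs by more than $s$ is at most $8(m+1)^de^{-ms^2/32}$.

**Hypercontractivity** (Bonami, 1970). For independent uniform signs $\varepsilon_t$, real coefficients $c_A$, $0<\nu\le1$ and $q=1+\nu^{-2}$,
$$\Big\|\sum_{A\subseteq[n]}c_A\,\nu^{|A|}\prod_{t\in A}\varepsilon_t\Big\|_q\le\Big(\sum_Ac_A^2\Big)^{1/2}.$$

**Minimax theorem** (Fan, 1953). Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. If $u$ is affine in each argument and upper semicontinuous in the first, then $\max_x\inf_yu=\inf_y\max_xu$.

**Covering bound** (Alon et al., 1997). Suppose a $[0,1]$-valued class on $m$ points has fat-shattering dimension $k$ at margin $\eta/8$. Then it has an $\eta$-cover whose log-size is at most $C(1+k)\log^2(2m/\eta)$.

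We now justify the table in Section 3. Its first row follows from the pattern count.

**Kernel classes.** We follow Zhang (2002). Given $u$, start from $w=0$. While some point has $|\langle u-w,x_t\rangle|>\eta$, let $s$ be the sign of that inner product, and replace $w$ by the projection of $w+\eta sx_t$ onto the unit ball.

Each step lowers $\|u-w\|^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ steps. The final $w$ is determined by its *description*, the list of pairs $(t,s)$ used, together with the points that the list names. On $m$ points there are at most $(2m+1)^{1/\eta^2}$ descriptions.

**General classes.** We follow Srebro et al. (2010). Define $\mathfrak R_m=\sup_{z_1,\dots,z_m}E\sup_f\frac1m\sum_i\varepsilon_if(z_i)$. The sequence $m\mathfrak R_m$ is nondecreasing and subadditive.

Suppose that $k\le2n$ points are shattered at margin $\eta/8$. Repeat each of them $\lfloor2n/k\rfloor\ge n/k$ times. Khintchine's inequality gives $2n\mathfrak R_n\ge(\eta/8)\sqrt{nk/2}$, so $\eta^2k\le Cn\mathfrak R_n^2$. For $\eta\ge1/n$, apply the covering bound. For $\eta<1/n$, a grid gives log-size at most $2n\log(2/\eta)\le2/\eta^2$.

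## Appendix C. Proofs for Section 2

**Proof of Theorem 1.** Write $\delta_0=\alpha^2n^{-Cd}$. Let $m=\lceil C_0n^5(d+\log(1/\alpha))\rceil$ for a large universal constant $C_0$. Since $d\le n$ and $(1+x/d)^d\le e^x$,
$$(nm+1)^d\le(3C_0n^7)^d/\alpha. \tag{1}$$

Draw an array $\mathbf A=(A_{t,i})_{t\le n,\,i\le m}$ of independent points with $A_{t,i}\sim P_t$. Draw independent uniform indices $U_t\in[m]$ and set $Z_t=A_{t,U_t}$. Then $Z$ has the correct law. Given $\mathbf A$, the vector $Y^f$ has law $\mathbb P_{\mu^f}$, where $\mu^f_t=\frac1m\sum_if(A_{t,i})$.

Call $\mathbf A$ *regular* if $|\mu_t^f-\theta_t^f|\le n^{-2}$ for all $t$ and $f$. By the VC bound and (1), regularity fails with probability at most
$$8n(m+1)^de^{-m/(32n^4)}\le\alpha/2 .$$

Fix a regular array. Since $\theta^f\in\mathcal K$, the density of $\mathbb P_{\mu^f}$ with respect to $\mathbb P_{\theta^f}$ is at most $(1+1/n)^n\le e$. Therefore
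$$P\big(S(Y^f)\notin I_f\mid\mathbf A\big)\le e\delta_0\quad\text{for every }f. \tag{2}$$

Group the hypotheses by their values on $\mathbf A$. There are at most $(nm+1)^d$ groups, and within a group $S(Y^f)$ is a single random variable. The events $\{S(Y^f)>\sup I_f\}$ within a group are nested, so their union has conditional probability at most $e\delta_0$. The same holds for the lower endpoints.

The total conditional failure probability is thus at most $2e\delta_0(nm+1)^d$. By (1), this is at most $\alpha/2$ when $C$ is large. ∎

Both converses use the *coordinate class* $f_j(z)=z_j$ on $\{0,1\}^K$, where $K=2^d$. It has $K$ members, so its VC dimension is at most $d$. When each $P_t$ is a product measure, the data are $K$ independent scalar problems with arbitrary mean sequences.

**Proof of Theorem 2.** The first implication is Theorem 1 with $\alpha=1/4$ and $I_f=[L(f)-\rho(\theta^f),\,L(f)+\rho(\theta^f)]$.

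For the second, let $\pi$ be a finitely supported prior on $\mathcal K$. Let $s(\pi)$ be the largest probability of the event $|S-\theta_1|\le\rho(\theta)$ that a scalar estimator can achieve under $\pi$.

Give the coordinate class $K$ independent mean sequences drawn from $\pi$. The posterior is a product, so no procedure succeeds on all coordinates with probability above $s(\pi)^K$. Hence $s(\pi)\ge(3/4)^{1/K}\ge1-1/K$.

Randomized estimators with values in $[0,1]$ form a compact convex set in the weak topology. The success probability is affine and upper semicontinuous on this set. The minimax theorem gives one estimator that succeeds with probability at least $1-1/K$ for every $\theta$. ∎

**Proof of Theorem 3.** For the first claim, let $\hat f$ minimize $S(Y^f)$. Fix $f_*$ with $L(f_*)\le\inf_fL(f)+1/n$. Apply Theorem 1 with $I_f=[L(f),\infty)$ and $\alpha=1/8$. With probability at least $3/4$,
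$$L(\hat f)\le S(Y^{\hat f})\le S(Y^{f_*})\le L(f_*)+\epsilon .$$

For the second claim, fix $a\in\{1/n,2/n,\dots,1\}$. Call $\theta\in\Theta$ *low* if $\theta_1\le a$, and *high* if $\theta_1>a+\epsilon$. We construct a test $\psi_a$ that accepts each low sequence with probability at least $3/4$, and each high sequence with probability at most $1/K$. If no sequence is high, the test always accepts.

Otherwise, let $\pi$ be a finitely supported prior on high sequences. Place the observed $y$ in a uniformly random coordinate. Fill the other $K-1$ coordinates with independent draws from the mixture $\int\mathbb P_\theta\,d\pi$. Run the learner for the coordinate class, and accept if it selects the coordinate of $y$.

A low sequence is accepted with probability at least $3/4$, because every other choice has excess risk above $\epsilon$. If $y$ comes from the mixture, it is accepted with probability $1/K$ by symmetry. The tests that accept all low sequences with probability at least $3/4$ form a compact convex set. The minimax theorem therefore gives $\psi_a$.

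Let $S=\epsilon+\min\{a:\psi_a\text{ accepts}\}$, with $\min\emptyset=1$. The event $S<\theta_1$ requires some test to accept a high sequence, so it has probability at most $n/K$. The test at $a=\lceil n\theta_1\rceil/n$ accepts with probability at least $3/4$, and then $S\le\theta_1+\epsilon+1/n$. ∎

## Appendix D. Proofs for Section 3

**Proof of Lemma 4.** Let $F(y)\in[0,1]$ be the probability, over the seed of $T$, that $|T(y)-\theta_1|>r(\theta)$. Put $\phi(x)=E_{Q_x}F$, so that $\phi(\theta)\le\delta$.

(a) A direct computation and the bound $\sigma^2-1\ge8\sigma^2/9$ give
$$E_{Q_\theta}\Big(\frac{dQ_\mu}{dQ_\theta}\Big)^2=\prod_t\Big(1+\frac{(\mu_t-\theta_t)^2}{\sigma^2-\theta_t^2}\Big)\le\exp\Big(\frac{9}{8\sigma^2}\cdot\frac B3\Big)=\delta^{-3/8}.$$
By Cauchy–Schwarz, $\phi(\mu)\le\delta^{5/16}\le\delta^{1/4}$.

(b) Let $s_t=(\sigma^2-\mu_t^2)^{1/2}$. The functions $\prod_{t\in A}(y_t-\mu_t)/s_t$, for $A\subseteq[n]$, form an orthonormal basis of $L^2(Q_\mu)$. Let $c_A$ be the coefficients of $F$ in this basis. Then $\sum_Ac_A^2=E_{Q_\mu}F^2\le\delta^{1/4}$, and
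$$\phi(X)=\sum_Ac_A\prod_{t\in A}\xi_t,\qquad \xi_t=\frac{X_t-\mu_t}{s_t}.$$

The $\xi_t$ are independent and centred, with $|\xi_t|\le\nu:=2\eta/\sqrt{\sigma^2-1}<1$. Given $\xi$, draw independent signs $\varepsilon_t$ with means $\xi_t/\nu$. Unconditionally, these signs are independent and uniform. Moreover,
$$\phi(X)=E\Big[\sum_Ac_A\nu^{|A|}\prod_{t\in A}\varepsilon_t\ \Big|\ \xi\Big].$$

Jensen's inequality and hypercontractivity give $\|\phi(X)\|_q\le\delta^{1/8}$ for $q=1+\nu^{-2}\ge2\sigma^2/(9\eta^2)$. Since $\delta\le2^{-16}$, Markov's inequality yields
$$P\big(\phi(X)\ge\tfrac12\big)\le(2\delta^{1/8})^q\le\delta^{q/16}\le\exp\big(-B/(72\eta^2)\big).$$
If $\phi(X)<1/2$, then more than half of the law of $T$ under $Q_X$ lies within $r(\theta)$ of $\theta_1$. So does every median. ∎

**Proof of Corollary 5.** Repeat the proof of Theorem 1 with $S=M$ and $I_f=[L(f)-r(\theta^f),\,L(f)+r(\theta^f)]$. The condition $\theta^f\in\mathcal K$ was used only for (2). On a regular array, $\|\mu^f-\theta^f\|_2^2\le n^{-3}\le B/3$. Lemma 4(b) with $\eta=1$ therefore replaces the right side of (2) by $e^{-B/72}$, which is small enough. ∎

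The next lemma shows that a link that is small on the pilot sample loses little through clipping. A *dyadic* number means one of the form $2^{-i}$ with $i\ge0$.

**Lemma 10.** *With probability at least $1-\alpha/4$ over the pilot sample, the following holds. For every dyadic $\eta>1/(2\sqrt n)$ and every $h\in\mathcal F-\mathcal F$ with $\max_t|h(Z_t')|\le\eta$,*
$$\sum_tE_{P_t}\big[h^2\,\mathbb I\{|h|>2\eta\}\big]\le1600\,G\log n. \tag{3}$$

*Proof.* Fix a dyadic $a$ and put $k=100G/a^2$. Let $\mathcal E_a$ be the event that some $h\in\mathcal F-\mathcal F$ satisfies both
$$\max_t|h(Z'_t)|\le a\qquad\text{and}\qquad\sum_tP_t(|h|>2a)>k.$$

Take an independent copy $Z''$ of the pilot sample. For such an $h$, the number of $t$ with $|h(Z''_t)|>2a$ has mean above $k\ge8$, and its variance is at most its mean. By Chebyshev's inequality, this number is at least $k/2$ with probability at least $1/2$.

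Condition on the unordered pairs $\{Z'_t,Z''_t\}$ and fix an $a/4$-cover on these $2n$ points. On them, each $h$ is within $a/2$ of one of at most $e^{32\Gamma/a^2}$ functions $\tilde h$. In the situation above, $|\tilde h|>3a/2$ holds at no pilot point, and at $k/2$ or more points of $Z''$.

For a fixed $\tilde h$, this has probability at most $2^{-k/2}$ under independent swaps within the pairs. Hence
$$P(\mathcal E_a)\le2e^{32\Gamma/a^2}\,2^{-k/2}\le2e^{-2G/a^2}.$$
The sum over dyadic $a$ is at most $4e^{-2G}\le\alpha/4$.

Suppose that no $\mathcal E_a$ occurs. Since $|h|\le1$,
$$h^2\,\mathbb I\{|h|>2\eta\}\le\sum_{\text{dyadic }a\in[\eta,1/4]}16a^2\,\mathbb I\{|h|>2a\}.$$
The sum has at most $\frac12\log_2n\le\log n$ terms. Each contributes at most $1600G$ to the left side of (3). ∎

**Proof of Theorem 6.** Let $\epsilon=\sup_{f,g}r(\theta^f-\theta^g)$, and write $\theta^h$ for the mean sequence of a difference $h$. Fix a pilot sample for which Lemma 10 holds. The covers and links are then fixed. By the assumption on $\Lambda$, we have $b\ge2$, and the right side of (3) is at most $0.08B$.

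*Step 1: the links.* Let $h$ be a link at level $j$, and let $\mu$ be the mean of its clipped sequence $X$. Since $\eta_{j-1}>n^{-1/2}$, inequality (3) and Jensen's inequality give
$$\|\mu-\theta^h\|_2^2\le0.08B .$$
Apply Lemma 4(b) with $\eta=\min(1,2\eta_{j-1})$. Since $B\ge900b^2G$,
$$P\big(|M(X)-\theta_1^h|>\epsilon\big)\le\exp\Big(-\frac{B}{288\eta_{j-1}^2}\Big)\le\exp(-3G/\eta_j^2). \tag{4}$$

Level $j$ has at most $e^{\Gamma/\eta_j^2}$ links. The probability that any link fails is thus at most $\sum_{j\ge1}e^{-Gb^{2j}}\le e^{-G}\le\alpha/4$. If no link fails, telescoping gives
$$\big|\hat\Delta_J(g)-(L(g)-L(f_0))\big|\le J\epsilon\quad\text{for all }g\in\mathcal F_J. \tag{5}$$

*Step 2: the remainder.* Let $f\in\mathcal F$. Choose $g\in\mathcal F_J$ within $\eta_J$ of $f$ on the pilot sample, and put $h=f-g$. Apply (3) with the largest dyadic $\eta\le n^{-1/2}$, which is at least $\eta_J$. This gives
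$$\|\theta^h\|_2^2\le\sum_tE_{P_t}h^2\le4+0.08B\le B/3 .$$

By Lemma 4(a), $Q_0(|T-\theta_1^h|>\epsilon)\le\delta^{1/4}$. The zero sequence is itself a gap, so $Q_0(|T|>\epsilon)\le\delta$. These two probabilities sum to less than one. Hence $|L(f)-L(g)|=|\theta_1^h|\le2\epsilon$.

*Step 3: conclusion.* By (5) and Step 2,
$$L(\hat f)\le L(g)+2J\epsilon\le L(f)+(2J+2)\epsilon .$$
The choice of $b$ gives $\Lambda<3600b^2\le b^{14}$. Therefore $J\le1+\log n/(2\log b)\le1+7\log n/\log\Lambda$. ∎

**Proof of Corollary 7.** We use the sample compression argument of Littlestone and Warmuth (1986). Run Algorithm 1 with $Z'=Z$, and let $f_0$ correspond to $u=0$. Let $\mathcal F_j$ consist of the hypotheses given by all descriptions of length at most $\eta_j^{-2}$ (Appendix B).

Lemma 10 holds uniformly over $h$, so it still applies. Steps 2 and 3 are unchanged. It remains to redo Step 1.

Fix a level $j$ and two descriptions, one for a child and one for a parent. Together they name a set $I$ of at most $2/\eta_j^2$ time-steps. Condition on $(Z_t)_{t\in I}$. This fixes the difference $h$, and it determines whether $h$ satisfies (3) with $\eta=\eta_{j-1}$. Suppose that it does.

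The clipped sequence $X$ has conditionally independent entries. Its conditional mean $\mu$ differs from the population mean of the clipped $h$ only on $I$, by at most $4\eta_{j-1}$ per entry. Using $b^2\le B/900$,
$$\|\mu-\theta^h\|_2\le\sqrt{0.08B}+\sqrt{32b^2}\le\sqrt{B/3}.$$
So (4) holds conditionally.

There are at most $e^{2\Gamma/\eta_j^2}$ pairs of descriptions at level $j$. The probability that some pair satisfies (3) and fails is again at most $\sum_je^{-Gb^{2j}}\le\alpha/4$. On the event of Lemma 10, every link that the algorithm uses satisfies (3). This proves (5). ∎

## Appendix E. Proofs for Section 4

**Proof of Theorem 8.** In this proof, $b$ and $\eta_j$ are parameters of the construction. Put
$$\lambda=\frac B\gamma,\qquad b=20\lambda,\qquad D=\Big\lfloor\frac{\log n}{8\log b}\Big\rfloor,\qquad \eta_j=b^{-j},\qquad\epsilon=\eta_D .$$
For large $n$, we have $1\le D\le\log n\le\lambda$ and $b^{2D}\le n^{1/4}$. We also have $D\ge\log n/(32\log\lambda)$.

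*The class.* Take a rooted tree of depth $D$ in which each node at depth $j-1$ has $K_j=2^{\lceil\gamma b^{2j}\rceil}$ children. Let $V_j$ be the set of nodes at depth $j$, and let $V=V_1\cup\dots\cup V_D$. Then
$$\log_2|V_j|\le2\gamma b^{2j},\qquad \log|V|\le3n^{0.35}.$$

A data point is a vector $z\in\{-1,1\}^V$. For a leaf $a$ with path $a_1,\dots,a_D=a$, define
$$f_a(z)=\frac12+\sum_{j=1}^D\eta_jz_{a_j}\in[0,1].$$

Two leaves with the same ancestor at depth $j$ have losses that differ by at most $3\eta_{j+1}$. So for $3\eta_{j+1}\le\eta<3\eta_j$, there is an $\eta$-cover of log-size at most $2\gamma b^{2j}\le18\gamma/\eta^2$. For $\eta<3\eta_D$, the whole class satisfies the same bound. For $\eta\ge3\eta_1$, one element suffices. The complexity is therefore at most $18\gamma$.

*The distributions.* Every non-leaf node $v$, including the root, has one secret *good* child $c(v)$. The family is indexed by the map $c$.

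Let $m=\lfloor(n-1)/(2D)\rfloor\ge n/(3\log n)$. Reserve disjoint blocks $A_1,H_1,\dots,A_D,H_D$ of $m$ time-steps each, none containing time 1.

Fix codewords $w_v\in\{-1,1\}^m$, for $v\in V$, with $|\langle w_u,w_v\rangle|\le m/10$ whenever $u\ne v$. Random codewords have this property with positive probability, by Hoeffding's inequality and $m>400\log|V|$. Define $\kappa>0$ by $m\kappa^2=50B\lambda$. For large $n$, $\kappa\le\eta_D$.

Under each $P_t$, the coordinates of $z$ are independent. For $v\in V_j$, the means of $z_v$ are as follows.

- At time 1, the mean is $-\epsilon/\eta_j$ if $v$ is good, and $0$ otherwise.
- On the *address block* $A_j$, the mean sequence is $w_v$.
- If $j<D$, then on the *hint block* $H_j$ the mean sequence is $(\kappa/\eta_j)\,w_{c(v)}$.
- At all other times, the mean is $0$.

It follows that
$$L(f_a)=\tfrac12-\epsilon\cdot\#\{j:a_j\text{ is good}\}.$$
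The best leaf has $D$ good nodes on its path.

*The denoiser.* Consider the gap between $f_a$ and $f_{a'}$. It equals $\eta_j(w_{a_j}-w_{a'_j})$ on $A_j$. For $j<D$, it equals $\kappa(w_{c(a_j)}-w_{c(a'_j)})$ on $H_j$.

The denoiser first computes $\langle y_{A_j},w_v\rangle/(m\eta_j)$ for all $j$ and all $v\in V_j$. If $a_j=a'_j$, these statistics have mean zero. Otherwise the mean is at least $0.9$ for $v=a_j$, at most $-0.9$ for $v=a_j'$, and at most $0.2$ in absolute value for every other $v$.

By Hoeffding's inequality, all these statistics are within $0.3$ of their means, except with probability
$$2|V|\exp(-0.045\,m\eta_D^2/\sigma^2)\le\delta/2 .$$
The inequality holds for large $n$, because $m\eta_D^2/\sigma^2\ge n^{0.65}/(3\log n)$, while $\log|V|+\log(1/\delta)\le4n^{0.35}$.

Thresholding at $\pm0.55$ then reveals the first depth $j_0$ at which the paths differ. It also reveals $a_j$ and $a'_j$ for all $j\ge j_0$. If no difference is found, the denoiser outputs $0$.

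Next, for $j_0\le j<D$, the denoiser computes
$$\frac{\langle y_{H_j},w_{a_{j+1}}\rangle}{m\kappa}\qquad\text{and}\qquad-\frac{\langle y_{H_j},w_{a'_{j+1}}\rangle}{m\kappa}.$$
Each has mean at least $0.9$ if the tested node is good. Otherwise its mean is at most $0.2$ in absolute value. Here we use that $a_j$ and $a'_j$ have no common child.

For the true paths, these are at most $2D$ fixed statistics. All of them are within $0.3$ of their means, except with probability
$$4D\exp(-0.045\,m\kappa^2/\sigma^2)=4D\,\delta^{2.25\lambda}\le\delta/2 .$$

Thresholding at $0.55$ therefore identifies the good nodes at all depths greater than $j_0$ on both paths. The denoiser outputs their contribution to $L(f_a)-L(f_{a'})$. Depths less than $j_0$ cancel, and depth $j_0$ contributes at most $\epsilon$ in absolute value. This proves property 1.

*The learner.* Draw all $c(v)$ independently and uniformly, and let $\hat a$ be the learner's leaf. Fix $v\in V_j$ with $0\le j<D$, and condition on all secrets except $c(v)$.

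Let $\mathbf P_u$ be the law of the data when $c(v)=u$. Let $\mathbf P_\emptyset$ be the law in which $v$ has no hint and no good child. These laws differ only in the coordinate $z_v$ on $H_j$ (if $j\ge1$), and in the coordinate $z_u$ at time 1. With two samples per time-step,
$$E_{\mathbf P_\emptyset}\Big(\frac{d\mathbf P_u}{d\mathbf P_\emptyset}\Big)^2\le4(1+\kappa^2b^{2j})^{2m}\le4\exp(100\gamma\lambda^2b^{2j}).$$

The events $\{\hat a_{j+1}=u\}$ are disjoint. Two applications of Cauchy–Schwarz give
$$\frac1{K_{j+1}}\sum_u\mathbf P_u(\hat a_{j+1}=u)\le\frac{2\exp(50\gamma\lambda^2b^{2j})}{\sqrt{K_{j+1}}}.$$

Now sum over $v$ and $j$, using $\frac12\log K_{j+1}\ge138\gamma\lambda^2b^{2j}$. The probability that the path of $\hat a$ contains any good node is at most
$$\sum_{j\ge0}2\exp\big(\gamma b^{2j}(2+50\lambda^2-138\lambda^2)\big)<0.01 .$$
If the path contains no good node, the excess risk is $D\epsilon$. The probability bound holds on average over $c$, and hence for some $c$. This proves property 2. ∎

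**Proof of Proposition 9.** Use the same construction with $\gamma=1$, $b=20B$ and depth $D=1$, but set $m\kappa^2=50B$. Give the root $o$ its own coordinate, and define
$$f_a(z)=\tfrac12+\tfrac14z_o+z_a/b .$$
On the block $H_1$, which was unused, let $z_o$ have mean sequence $4\kappa w_{c(o)}$. At other times it has mean zero. Adding a common term to all losses does not change the complexity.

The sequence $\theta^{f_a}-\frac12$ equals $w_a/b$ on $A_1$, and $\kappa w_{c(o)}$ on $H_1$. As before, the denoiser recovers $a$ from $A_1$, except with probability $\delta/2$. It then tests on $H_1$ whether $a=c(o)$, with error probability at most $2\delta^{2.25}\le\delta/2$. This determines $L(f_a)$ exactly, so $r(\theta^{f_a})=0$.

By the same likelihood ratio bound, a learner finds $c(o)$ with probability at most
$$2\exp(16m\kappa^2)/\sqrt{K_1}\le2\exp(800B-138B^2)<0.01,$$
since $B\ge99$. Every other output has excess risk $1/b$. ∎

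## Appendix F. Proofs for Section 5

We take $\sigma=3$ in both examples.

**Wavelets.** Choose $\delta$ so that $B=20000G\log n$. Use the threshold $\tau=\sigma\sqrt{2\log(2n/\delta)}=O(\sqrt{G\log n})$. By Hoeffding's inequality, with probability at least $1-\delta$ every coefficient of $W(y-\theta)$ is at most $\tau$ in absolute value.

On this event, soft-thresholding estimates each coefficient $\beta_i=(W\theta)_i$ within $|\beta_i|\wedge2\tau$. Hence $r(\theta)\le\sum_i|W_{i,1}|(|\beta_i|\wedge2\tau)$, as in Lemma 1 of Baby et al. (2025). Theorem 6 gives the claim.

**Non-convex models.** Let $\hat\theta$ be the least squares fit over the net, and let $\theta^0$ be a net point within distance 1 of $\theta$. Put $u=\sigma\sqrt{2(H+\log(1/\delta))}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$\|\hat\theta-\theta\|_2^2\le1+2\langle y-\theta,\hat\theta-\theta^0\rangle\le1+2u\big(\|\hat\theta-\theta\|_2+1\big).$$
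Thus $\|\hat\theta-\theta\|_2\le2u+1$, and $T=\hat\theta_1$ has $r(\theta)\le\omega(2u+1)$ on $\Theta$. Apply Corollary 5 with $B=Cd\log n$, and minimize $M(Y^f)$ over $f$.

For periods at most $p$, a grid gives $H=O(p\log n)$. The difference $v$ of two such sequences has a period $q\le p^2\le n$, and it has at most $2p$ nonzero Fourier coefficients on $\mathbb Z_q$. By Cauchy–Schwarz and Parseval's identity,
$$v_1^2\le\frac{2p}{q}\sum_{t\le q}v_t^2\le\frac{4p}{n}\|v\|_2^2 .$$
Hence $\omega(s)\le2s\sqrt{p/n}$, which gives the stated rate. ∎
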